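\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,total={6.3in,8.6in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tE}{\tilde{E}}
\newcommand{\res}{\mathcal{R}}
\DeclareMathOperator{\colsp}{colsp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title{Spurious Attractors in Structure-Preserving Model Reduction for Lossless Linear Port-Hamiltonian Systems Based on Separable Ansatzes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lossless linear port-Hamiltonian system with positive definite energy keeps its solutions at constant distance and thus has no attractors.
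We ask whether the same holds for the port-Hamiltonian reduced-order models obtained from a separable ansatz by residual minimization in the energy norm.
For twice continuously differentiable ansatzes, and on the set where the reduced mass matrix is invertible, we prove that no such system acquires an attractor within an energy level if and only if the ansatz parametrizes a minimal cone.
For sums of transformed modes, each depending analytically on one scalar path, minimality confines the ansatz to a linear space whose dimension is at most twice the number of modes.
We also construct attractors with arbitrarily small residual.
On the other hand, every traveling wave whose profile is a trigonometric polynomial with nonzero first harmonic is represented exactly by a minimal ansatz with three states.

\medskip
\noindent{\bf AMS(MOS) subject classification:} 34D45, 37C10, 53C42, 93B11
\end{abstract}

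\section{Introduction}

Model order reduction replaces a full-order model (FOM) by a reduced-order model (ROM) with few states.
For transport-dominated systems, slowly decaying Kolmogorov widths limit the accuracy of every linear ansatz \cite{OR16}.
A common remedy is to let the modes move, cf.~\cite{BSU20,RM00} and the survey \cite{HPU26}.
This leads to \emph{separable} ansatzes $x\approx V_{\mathrm s}(p)\alpha$, which are linear in the amplitudes $\alpha$ and nonlinear in the path variables $p$.

Schulze \cite[Thm.~4.7]{Sch23} showed that, for a linear port-Hamiltonian (pH) FOM and a separable ansatz, one and the same ROM is pH and minimizes a weighted norm of the residual.
The resulting energy estimate bounds $\alpha$, but it does not control $p$, cf.~\cite[Cor.~4.9]{Sch23}.
We ask what can happen \emph{within} an energy level.
A lossless linear FOM never forgets its initial value, and neither do its linear Galerkin projections in the energy inner product.
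Is the separable ROM of such a system also free of attractors, or may it bring a traveling wave to rest while satisfying its power balance exactly?

Energy conservation alone does not decide this question, as nonholonomic mechanics shows \cite{SM94,ZBM98}.
The closest positive results rely on symplectic geometry.
For Schr\"odinger equations and ansatzes with complex-linear tangent spaces, residual minimization yields a Hamiltonian system \cite{BLKV88,Lub08}; for other ansatzes this may fail \cite{HGS20}.
The projections in \cite{BGH23,GM26} yield Hamiltonian ROMs in the lossless case as well.
They use test spaces built from the structure matrix of the FOM, require in that case an even reduced dimension, and do not minimize the residual in general.
Spurious instabilities of linear projections are studied in \cite{Emb19}.
To our knowledge, the separable ansatzes which exclude attractors have not been determined.
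We obtain the following results for $C^2$ ansatzes, on the set where the ROM mass matrix is invertible.

\begin{itemize}
\item An ansatz excludes attractors for all lossless linear FOMs if and only if its mean curvature vanishes (Theorem~\ref{thm:char}).
The mean curvature gives the sharp rate, per unit residual, at which an equilibrium can attract (Theorem~\ref{thm:sink}).
Every other energy-conserving $C^1$ projection which is independent of the FOM admits attractors (Theorem~\ref{thm:oblique}).
\item A sum of $r_\alpha$ transformed modes, each depending analytically on one scalar path, can pass this test only if it lies in a linear space of dimension $2r_\alpha$.
The bound is sharp (Theorem~\ref{thm:barrier}).
\item A small residual does not prevent attractors.
For two or more generic shifted modes on a sufficiently fine Fourier discretization, an arbitrarily weak, suitably chosen dispersion makes almost all ROM solutions approach multiples of one profile (Theorem~\ref{thm:wave}).
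Moreover, every smooth flow on a torus is the path dynamics of a ROM of the linear advection equation with arbitrarily small residual (Theorem~\ref{thm:universal}).
\item Modes depending on two path variables escape the dimension bound.
Three states represent any traveling trigonometric polynomial with nonzero first harmonic without admitting attractors (Theorem~\ref{thm:three}).
For ansatzes that are trigonometric polynomials in $p$, doubling the number $r$ of states suffices if the FOM dimension is even and at least $2r$ (Theorem~\ref{thm:double}).
\end{itemize}

Section~\ref{sec:setting} makes the question precise, and section~\ref{sec:prelim} collects known tools.
The results are proved in section~\ref{sec:main}.
Two examples are solved in closed form in section~\ref{sec:examples}, and section~\ref{sec:conclusion} names some open problems.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\colsp(A)$ for the column space of $A$, $\sym(A):=\frac12(A+A^\top)$, and $\TT:=\RR/2\pi\mathbb{Z}$.
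The standard unit vectors are $\mathrm{e}_i$.
The transpose of a complex vector involves no conjugation.

\section{Problem Setting}\label{sec:setting}

We consider linear time-invariant pH systems
\begin{equation}\label{eq:fom}
\dot x=(J-R)x+Bu,\qquad y=B^\top x
\end{equation}
with $x(t)\in\RR^n$, $J=-J^\top$, $R=R^\top\ge0$, and Hamiltonian $\frac12\|x\|^2$.
The system is \emph{lossless} if $R=0$.
Systems $E\dot x=(J-R)Qx+Bu$ with $E^\top Q=Q^\top E>0$ take the form \eqref{eq:fom} in the variable $(E^\top Q)^{1/2}x$.
The $E^{-\top}Q^\top$-norm of the residual used in \cite{Sch23} then becomes the Euclidean norm.

A \emph{separable ansatz} is a map
\begin{equation}\label{eq:ansatz}
g(\tx)=V_{\mathrm s}(p)\alpha,\qquad \tx=(\alpha,p)\in\RR^{r_\alpha}\times\mathcal P,\qquad V_{\mathrm s}\in C^2(\mathcal P,\RR^{n,r_\alpha}).
\end{equation}
Here $\mathcal P$ is a connected smooth manifold of dimension $r_p\ge1$, for instance $\RR^{r_p}$ or $\TT^{r_p}$, and $r:=r_\alpha+r_p$.
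Derivatives refer to local coordinates on $\mathcal P$.
With the Jacobian $T:=g'$ and the mass matrix $\tE:=T^\top T$, the ROM of \cite[Thm.~4.7]{Sch23} reads
\begin{equation}\label{eq:rom}
\tE\dot{\tx}=T^\top\big((J-R)g+Bu\big),\qquad \tilde y=B^\top g .
\end{equation}
It minimizes the norm of the residual $\res:=T\dot{\tx}-(J-R)g-Bu$.

We call a state \emph{regular} if $\tE$ is invertible there.
We assume that the open set $\mathcal X$ of regular states is nonempty, and we consider \eqref{eq:rom} only on $\mathcal X$.
On this set, $\alpha\ne0$ and $g\neq0$.
We write $\mathcal T:=\colsp(T)$, $T^+:=\tE^{-1}T^\top$, and $P:=TT^+$.
Separability gives
\begin{equation}\label{eq:euler}
g=T\eta\qquad\text{with }\eta:=(\alpha,0),
\end{equation}
so $g^\top\res=0$, which is the power balance of the ROM.

For $R=0$ and $u=0$, the ROM is
\begin{equation}\label{eq:FJ}
\dot{\tx}=F_J(\tx):=T^+Jg .
\end{equation}
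Its flow conserves $\|g\|$ and commutes with the scalings $(\alpha,p)\mapsto(s\alpha,p)$, $s>0$.
It therefore suffices to study the energy level
\[
\Sigma:=\{\tx\in\mathcal X:\|g(\tx)\|=1\}.
\]
By \eqref{eq:euler}, this is a $C^2$ manifold of dimension $r-1$, and $T$ maps its tangent space onto $\mathcal T_0:=\mathcal T\cap g^\perp$.

\begin{definition}[Attractor-free ansatz]
An \emph{attractor} of \eqref{eq:FJ} is a compact invariant set $A\subset\Sigma$ which is not open in $\Sigma$ and has a compact neighborhood $U\subset\Sigma$ such that the solutions starting in $U$ exist for all $t\ge0$ and approach $A$ uniformly.
The ansatz is \emph{attractor-free} if there is no skew-symmetric $J$ for which \eqref{eq:FJ} has an attractor.
\end{definition}

The simplest attractor is a \emph{sink}, i.e., an equilibrium whose linearization in $\Sigma$ has only eigenvalues with negative real part.
All attractors are spurious, since $e^{tJ}$ is an isometry.
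Our task is to determine the attractor-free ansatzes and to find out whether they can represent transport efficiently.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mean Curvature}

The \emph{mean curvature vector} of the ansatz is
\begin{equation}\label{eq:h}
h:=(I_n-P)\sum_{i,j=1}^r(\tE^{-1})_{ij}\,\partial_i\partial_jg\qquad\text{on }\mathcal X,
\end{equation}
see for instance \cite[sec.~2.4]{Koz20}.
It does not depend on the coordinates and satisfies $h(s\alpha,p)=h(\alpha,p)/s$ for $s>0$.
The ansatz is \emph{minimal} if $h=0$ on $\mathcal X$, i.e., if it parametrizes a minimal cone.
We use the regularity theorem that a $C^2$ immersion with vanishing mean curvature maps small open sets onto real-analytic submanifolds \cite{Mor58}.

For $\nu\in\mathcal T^\perp$, let $S(\nu)\in\RR^{r,r}$ be the symmetric matrix with entries $\nu^\top\partial_i\partial_jg$.
Differentiating \eqref{eq:euler} shows $\sum_j\eta_j\partial_i\partial_jg\in\mathcal T$.
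Hence
\begin{equation}\label{eq:S}
S(\nu)\eta=0,\qquad \tr\big(\tE^{-1}S(\nu)\big)=h^\top\nu .
\end{equation}

\subsection{Phase Volume and Stability}

The \emph{phase volume} $\mu$ is the measure with density $\rho:=(\det\tE)^{1/2}$.
By Liouville's theorem, the local flow of a possibly time-dependent vector field $F$ preserves $\mu$ if $\operatorname{div}(\rho F)=0$.
A state is \emph{recurrent} if its solution exists for all $t\ge0$ and returns to each of its neighborhoods at arbitrarily large times.

\begin{lemma}[Volume preservation excludes attractors]\label{lem:volume}
If the flow of \eqref{eq:FJ} preserves $\mu$, then it has no attractor.
If in addition $\Sigma$ is compact, then almost every state in $\Sigma$ is recurrent.
\end{lemma}

\begin{proof}
The measure $\sigma(U):=\mu(\{(s\alpha,p):(\alpha,p)\in U,\ 0<s\le1\})$ on $\Sigma$ is preserved, finite on compact sets, and positive on nonempty open sets.
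Suppose that $A$ is an attractor with neighborhood $U$.
The flow maps $U$ into arbitrarily small neighborhoods of $A$, so $\sigma(U)\le\sigma(A)$.
Thus the open set $\operatorname{int}(U)\setminus A$ is empty and $A$ is open, a contradiction.
The second claim is Poincar\'e's recurrence theorem.
\end{proof}

A matrix with negative trace can be stabilized by adding a skew-symmetric matrix \cite{CDI07}.
We need the following elementary version of this fact.

\begin{lemma}[Stabilization by rotation]\label{lem:rotation}
For each $A\in\RR^{k,k}$ there is a skew-symmetric $K$ such that all eigenvalues of $A+K$ equal $\tr(A)/k$.
\end{lemma}

\begin{proof}
The mean of $v^\top Av$ over an orthonormal basis is $\tr(A)/k$, so some unit vector attains this value.
Induction on its orthogonal complement gives an orthonormal basis in which $A$ has constant diagonal.
In this basis, choose $K$ such that $A+K$ is upper triangular.
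\end{proof}

\subsection{Periodic Shifts}\label{sec:shifts}

When dealing with shifts, we identify $\RR^n$, $n=2N+1$, with the real trigonometric polynomials of degree at most $N$, equipped with the inner product of $L^2(\TT)$.
Let $c_k$ and $s_k$ be the normalized multiples of $\cos k\xi$ and $\sin k\xi$, and let $\Pi_k$ be the orthogonal projector onto their span.
The skew-symmetric operator $D:=-\partial_\xi$ satisfies
\[
Dc_k=ks_k,\qquad Ds_k=-kc_k,\qquad e^{pD}\phi=\phi(\cdot-p).
\]
Thus $\dot x=Dx$ is the advection equation.
The space $\mathcal J:=\operatorname{span}\{D\Pi_1,\dots,D\Pi_N\}$ consists of the odd polynomials in $D$.
Its elements describe lossless dispersive equations with constant coefficients.

\section{Attractors of Structure-Preserving Reduced-Order Models}\label{sec:main}

We characterize the attractor-free ansatzes in section~\ref{sec:general} and apply the result to transformed modes in section~\ref{sec:modes}.
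Section~\ref{sec:small} concerns ROMs with small residual, and section~\ref{sec:cure} provides attractor-free ansatzes for transport.

\subsection{General Separable Ansatz}\label{sec:general}

The power balance has a counterpart for the phase volume.
It is a form of the classical formula for the divergence of the tangential part of a vector field \cite[\S7]{Sim83}, which also governs the volume contraction of gradient stochastic flows \cite{Cha86}.

\begin{lemma}[Volume balance]\label{lem:balance}
For a fixed value of $u$, write \eqref{eq:rom} as $\dot{\tx}=F(\tx)$, and let $\res$ be the corresponding residual.
Then, on $\mathcal X$,
\begin{align}
\tE F'+\sum_{k=1}^rF_k\,T^\top\partial_kT&=T^\top(J-R)T-S(\res),\label{eq:jac}\\
\rho^{-1}\operatorname{div}(\rho F)&=-\tr(PR)-h^\top\res .\label{eq:balance}
\end{align}
\end{lemma}

\begin{proof}
The symmetry of second derivatives gives $\res'=TF'+\sum_kF_k\partial_kT-(J-R)T$.
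Differentiating $T^\top\res=0$ gives $T^\top\res'=-S(\res)$, and \eqref{eq:jac} follows.
Multiply \eqref{eq:jac} by $\tE^{-1}$ and take the trace.
Then \eqref{eq:balance} follows from $\partial_k\log\rho=\tr(\tE^{-1}T^\top\partial_kT)$, $\tr(PJ)=0$, and \eqref{eq:S}.
\end{proof}

The term $h^\top\res$ changes the phase volume without changing the energy.
The next theorem shows that it can be made to contract all directions of $\Sigma$ at once.

\begin{theorem}[Sinks generated by the mean curvature]\label{thm:sink}
Consider a separable ansatz and a state $\tx_*\in\Sigma$ with $h_*:=h(\tx_*)\ne0$.
\begin{enumerate}[(i)]
\item For each skew-symmetric $J_0$ there is a skew-symmetric $J$ with $\operatorname{rank}(J-J_0)\le r+1$ such that $\tx_*$ is an equilibrium of \eqref{eq:FJ} with $\|\res\|=1$, and all eigenvalues of its linearization in $\Sigma$ equal $-\|h_*\|/(r-1)$.
All skew-symmetric matrices near $J$ yield a sink as well.
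\item Whenever $\tx_*$ is an equilibrium of \eqref{eq:FJ}, its linearization in $\Sigma$ has an eigenvalue with real part at least $-\|h_*\|\,\|\res\|/(r-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
All quantities are evaluated at $\tx_*$, and $x:=g(\tx_*)$.
This state is an equilibrium if and only if $PJx=0$.
In that case $\res=-Jx$, and \eqref{eq:jac} gives
\begin{equation}\label{eq:lin}
TF_J'T^+=PJP-\widehat S(\res),\qquad\text{where }\widehat S(\nu):=(T^+)^\top S(\nu)T^+ .
\end{equation}
By \eqref{eq:S} and $T^+x=\eta$, the symmetric matrix $\widehat S(\nu)$ has range in $\mathcal T_0$ and trace $h_*^\top\nu$.
The skew-symmetric matrix $PJP$ also has range in $\mathcal T_0$, because $PJx=0$.
The linearization in $\Sigma$ is similar to the restriction of \eqref{eq:lin} to $\mathcal T_0$.
Its $r-1$ eigenvalues therefore sum to $-h_*^\top\res$, which proves (ii).

For (i), put $\nu:=h_*/\|h_*\|$.
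Lemma~\ref{lem:rotation} provides a skew-symmetric $K$ with range in $\mathcal T_0$ such that all eigenvalues of $K-\widehat S(\nu)$ on $\mathcal T_0$ equal $-\|h_*\|/(r-1)$.
The matrix $J_*:=K+x\nu^\top-\nu x^\top$ satisfies $J_*x=-\nu$ and $PJ_*P=K$.
Let $O$ be the orthogonal projector onto $\mathcal T+\operatorname{span}\{(J_*-J_0)x\}$, and set
\[
J:=J_0+O(J_*-J_0)O .
\]
Then $\operatorname{rank}(J-J_0)\le r+1$, $Jx=-\nu$, and $PJP=K$.
By \eqref{eq:lin}, $\tx_*$ is an equilibrium with the asserted eigenvalues.
The sink persists under perturbations of $J$ by the implicit function theorem.
\end{proof}

\begin{theorem}[Characterization of attractor-free ansatzes]\label{thm:char}
For a separable ansatz \eqref{eq:ansatz}, the following statements are equivalent.
\begin{enumerate}[(i)]
\item The ansatz is attractor-free.
\item The ansatz is minimal.
\item For every lossless FOM \eqref{eq:fom} and every continuous input, the local flow of \eqref{eq:rom} on $\mathcal X$ preserves $\mu$.
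\end{enumerate}
If $\Sigma$ is compact, they are also equivalent to the recurrence of almost every state in $\Sigma$ under \eqref{eq:FJ}, for every skew-symmetric $J$.
\end{theorem}

\begin{proof}
Equation \eqref{eq:balance} shows that (ii) implies (iii).
By Lemma~\ref{lem:volume}, (iii) implies (i) and, for compact $\Sigma$, recurrence.
If (ii) fails, then by scaling $h\ne0$ at some point of $\Sigma$.
The sink from Theorem~\ref{thm:sink} then violates both (i) and recurrence.
\end{proof}

\begin{remark}[The quantification over $J$]
An ansatz is usually built for one FOM $J_0$.
However, pH models are meant to be interconnected, and the power-preserving feedback $u=Ky$ with $K=-K^\top$ replaces $J_0$ by $J_0+BKB^\top$ in both \eqref{eq:fom} and \eqref{eq:rom}.
By Theorem~\ref{thm:sink}(i), a non-minimal ansatz produces a sink for \emph{every} $J_0$ once at most $r+1$ suitably placed ports are closed in this way.
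In section~\ref{sec:capacitor}, one port and a capacitor suffice.
\end{remark}

One might hope to avoid attractors by giving up residual minimization.
As long as the test spaces do not depend on $J$, this does not help.

\begin{theorem}[Oblique projections]\label{thm:oblique}
Let $\widehat P\in C^1(\mathcal X,\RR^{n,n})$ be pointwise a projector onto $\mathcal T$, and suppose that $T\dot{\tx}=\widehat PJg$ conserves $\|g\|$ for all skew-symmetric $J$.
If $\widehat P(\tx_*)\ne P(\tx_*)$ at some $\tx_*\in\Sigma$, then $\tx_*$ is a sink of this system for some skew-symmetric $J$.
\end{theorem}

\begin{proof}
We evaluate all quantities at $\tx_*$ and put $x:=g(\tx_*)$.
Since $x^\top\widehat PJx=0$ for all $J$, the vector $\widehat P^\top x$ is a multiple of $x$.
Since $\widehat Px=x$, it equals $x$.
Hence $L:=\widehat P-P\ne0$ vanishes on $\mathcal T$ and has range in $\mathcal T_0$.
Let $J:=K+L-L^\top$, where $K$ is skew-symmetric with range in $\mathcal T_0$.
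Then $Jx=0$, so $\tx_*$ is an equilibrium, and its linearization in $\Sigma$ is similar to the restriction of $\widehat PJ$ to $\mathcal T_0$.
This restriction is $K-LL^\top$.
As $\tr(LL^\top)>0$, Lemma~\ref{lem:rotation} provides a suitable $K$.
\end{proof}

\subsection{Transformed Modes}\label{sec:modes}

We turn to ansatzes in which each group of modes is moved by its own scalar path, i.e.,
\begin{equation}\label{eq:frames}
g(\alpha,p)=\sum_{i=1}^{r_p}V_i(p_i)\alpha_i,\qquad V_i\in C^2(\RR,\RR^{n,a_i}),\quad \alpha_i\in\RR^{a_i},\quad r_\alpha=\sum_{i=1}^{r_p}a_i,
\end{equation}
with $\mathcal P\subseteq\RR^{r_p}$ open and connected.
The transformations need not be shifts.
Both ansatzes in \cite[sec.~5]{Sch23} have this structure.
For $r_p=1$ the ansatz is a ruled submanifold, and the following bound is contained in the classification of minimal ruled submanifolds in \cite{BDJ84}.
For several paths one has to exclude that the curvatures of different groups cancel.

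\begin{theorem}[Dimension bound for minimal transformed modes]\label{thm:barrier}
Let \eqref{eq:frames} be minimal.
Assume that all $V_i$ are analytic, or that for each $p\in\mathcal P$ some state $(\alpha,p)$ is regular.
Then the range of $g$ lies in a linear subspace of dimension at most $2r_\alpha$.
This bound is attained for all $a_1,\dots,a_{r_p}$ with $2r_\alpha\le n$.
\end{theorem}

\begin{proof}
Define
\[
Z(p):=\begin{bmatrix}V_1(p_1)&V_1'(p_1)&\cdots&V_{r_p}(p_{r_p})&V_{r_p}'(p_{r_p})\end{bmatrix}\in\RR^{n,2r_\alpha},\qquad \mathcal O(p):=\colsp(Z(p)).
\]
The space $\mathcal O(p)$ contains $\mathcal T$ and all second partial derivatives of $g$, except possibly $\partial_{p_i}^2g=V_i''\alpha_i$.
At a regular state, $h=0$ therefore implies $\sum_i\kappa_iV_i''\alpha_i\in\mathcal O(p)$, where $\kappa_i>0$ is the diagonal entry of $\tE^{-1}$ belonging to $p_i$.
Replacing each $\alpha_i$ by $\lambda_i\alpha_i$ with $\lambda_i>0$ multiplies the column $V_i'\alpha_i$ of $T$ by $\lambda_i$ and leaves the amplitude columns unchanged.
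Thus $\kappa_i$ becomes $\kappa_i/\lambda_i^2$, and
\[
\sum_{i=1}^{r_p}\lambda_i^{-1}\kappa_iV_i''\alpha_i\in\mathcal O(p)\qquad\text{for all }\lambda_1,\dots,\lambda_{r_p}>0 .
\]
Consequently, $V_i''\alpha_i\in\mathcal O(p)$ for each $i$.

Let $\mathcal P_0$ be the open set of those $p$ for which some $(\alpha,p)$ is regular.
For $p\in\mathcal P_0$ the regular $\alpha$ are dense, since $\det\tE$ is a polynomial in $\alpha$.
Hence $\colsp(\partial_iZ)\subseteq\mathcal O$ on $\mathcal P_0$.
Choose a ball in $\mathcal P_0$ on which $Z$ has constant rank.
There the orthogonal projector $O$ onto $\mathcal O$ is $C^1$, and differentiating $(I_n-O)Z=0$ gives $(\partial_iO)O=0$.
By symmetry, $\partial_iO=(\partial_iO)O+O\,\partial_iO=0$.
So $\mathcal O$ equals a fixed space $\mathcal O_*$ on this ball, and $\colsp(V_{\mathrm s})\subseteq\mathcal O_*$ there.

In the analytic case, this inclusion extends to $\mathcal P$ by the identity theorem.
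In the other case, let $\mathcal P_1$ be the interior of the set where it holds.
Take $p_*\in\mathcal P$ in the closure of $\mathcal P_1$, and a regular state $(\alpha_*,p_*)$.
The map $g$ sends a small product neighborhood of this state onto a connected analytic submanifold.
A nonempty open part of this submanifold lies in $\mathcal O_*$, hence all of it does, and so $p_*\in\mathcal P_1$.
Connectedness gives $\mathcal P_1=\mathcal P$.

For sharpness, choose orthonormal vectors $v_{ij},w_{ij}$ and let the $j$th column of $V_i(p_i)$ be $\cos(jp_i)v_{ij}+\sin(jp_i)w_{ij}$.
Then $\tE$ is diagonal and $\partial_k^2g\in\colsp(V_{\mathrm s})$ for all $k$, so $h=0$.
The range of $g$ spans a space of dimension $2r_\alpha$.
\end{proof}

An attractor-free ansatz as in Theorem~\ref{thm:barrier} thus approximates no set of states better than its Kolmogorov $2r_\alpha$-width.
With one mode per path we have $2r_\alpha=r$, and the ROM is a linear Galerkin ROM written in curvilinear coordinates.

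\subsection{Reduced-Order Models with Small Residual}\label{sec:small}

In the setting of section~\ref{sec:shifts}, consider the shifted modes
\begin{equation}\label{eq:shifted}
g(\alpha,p)=e^{pD}\Phi\alpha,\qquad \Phi\in\RR^{n,r_\alpha},\quad p\in\TT .
\end{equation}
For $J=D$ the ROM is exact.
We show that an arbitrarily small perturbation of this FOM may create an attractor which captures almost all solutions.

\begin{theorem}[Spurious selection of a wave profile]\label{thm:wave}
Let $r_\alpha\ge2$ and $N\ge r_\alpha^2$.
For every $\Phi$ outside a proper algebraic subset of $\RR^{n,r_\alpha}$, and every unit vector $\phi\in\colsp(\Phi)$ outside a proper subspace of $\colsp(\Phi)$, there is $J_1\in\mathcal J$ with the following properties.
For all $\varepsilon>0$, the ROM \eqref{eq:FJ} with ansatz \eqref{eq:shifted} and $J=D+\varepsilon J_1$ satisfies:
\begin{enumerate}[(i)]
\item All states with $\alpha\ne0$ are regular, and $\|\res\|\le\varepsilon\|J_1\|\,\|g\|$.
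\item Every solution in $\Sigma$ with $\pm\phi^\top\Phi\alpha(0)>0$ fulfills $\Phi\alpha(t)\to\pm\phi$ and $\dot p(t)\to1$ as $t\to\infty$.
The two closed orbits $\{\Phi\alpha=\pm\phi\}$ are attractors.
\end{enumerate}
\end{theorem}

\begin{proof}
We impose three conditions on $\Phi$:
\begin{enumerate}[(a)]
\item $[\Phi\ \ D\Phi]$ has full column rank;
\item $D_{\mathrm r}:=\Phi^\top D\Phi\ne0$;
\item $J_1\mapsto(\Phi^\top J_1\Phi,\ \Phi^\top D^\top J_1\Phi)$ maps $\mathcal J$ onto the space of pairs of a skew-symmetric and a symmetric matrix.
\end{enumerate}
Each condition fails on an algebraic set, so it suffices to satisfy each by one example.
For (a) take $\Phi=[c_1\ \cdots\ c_{r_\alpha}]$, and for (b) let the first two columns be $c_1,s_1$.
For (c), assign distinct frequencies $k\le N$ to the $r_\alpha^2$ index pairs $(i,j)$, and choose $\Phi$ with
\[
\Pi_k\Phi=c_k\mathrm e_i^\top\ \ (i=j),\qquad
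\Pi_k\Phi=c_k(\mathrm e_i+\mathrm e_j)^\top\ \ (i<j),\qquad
\Pi_k\Phi=c_k\mathrm e_i^\top+s_k\mathrm e_j^\top\ \ (i>j).
\]
In the first two cases, the images of $D\Pi_k$ have zero first component, and their second components span the symmetric matrices.
In the third case, the first components $k(\mathrm e_j\mathrm e_i^\top-\mathrm e_i\mathrm e_j^\top)$ span the skew-symmetric matrices.
This gives (c).

The conditions and the assertions are invariant under a change of basis in $\colsp(\Phi)$, so we may assume $\Phi^\top\Phi=I_{r_\alpha}$.
By (a), the matrix $G:=\Phi^\top D^\top(I_n-\Phi\Phi^\top)D\Phi$ is positive definite, and all states with $\alpha\neq0$ are regular.
For $J_1\in\mathcal J$ we have
\[
e^{-pD}\res=\Phi\dot\alpha+(\dot p-1)D\Phi\alpha-\varepsilon J_1\Phi\alpha .
\]
Comparison with the choice $\dot\alpha=0$, $\dot p=1$ proves (i).
Minimizing the norm gives
\begin{equation}\label{eq:frozen}
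\dot p-1=\varepsilon\,\frac{\alpha^\top C\alpha}{\alpha^\top G\alpha},\qquad
\dot\alpha=\varepsilon\Big(K-\frac{\alpha^\top C\alpha}{\alpha^\top G\alpha}\,D_{\mathrm r}\Big)\alpha,
\end{equation}
where $K:=\Phi^\top J_1\Phi$ and $C:=\Phi^\top D^\top J_1\Phi-\sym(D_{\mathrm r}^\top K)$.
By (c), every skew-symmetric $K$ and every symmetric $C$ can be realized simultaneously.

Write $\phi=\Phi v$.
By (b), $b:=D_{\mathrm r}v$ is nonzero for $\phi$ outside a proper subspace, and $b\perp v$.
Choose $C:=\sym(vb^\top)$.
Choose $K$ with $Kv=0$ such that $b,Kb,K^2b,\dots$ span $v^\perp$; for instance, let $K$ be tridiagonal with nonzero off-diagonal entries in an orthonormal basis of $v^\perp$ starting with $b/\|b\|$.
Since $v^\top D_{\mathrm r}=-b^\top$, equation \eqref{eq:frozen} yields
\[
\frac{\mathrm d}{\mathrm dt}\,v^\top\alpha=\varepsilon\,\frac{(b^\top\alpha)^2}{\alpha^\top G\alpha}\;v^\top\alpha .
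\]
Thus, on the unit sphere, $v^\top\alpha$ keeps its sign and its modulus does not decrease.
In particular, the equilibria $\pm v$ of the equation for $\alpha$ are stable.

Let $v^\top\alpha(0)\ne0$.
By LaSalle's invariance principle, $\alpha$ approaches a set of solutions along which $b^\top\alpha$ vanishes identically.
These solve $\dot\alpha=\varepsilon K\alpha$, so they are orthogonal to all $K^jb$ and hence equal $\pm v$.
Therefore $\pm v$ are asymptotically stable and attract the respective open hemispheres.
As $v^\top Cv=0$, (ii) follows.
\end{proof}

The attraction acts on the time scale $1/\varepsilon$, so it is compatible with residual-based error bounds.

If the ansatz may be chosen freely, then the pH structure, optimality, and a small residual together place no restriction on the path dynamics.
In the next theorem, the ROM is defined by \eqref{eq:rom} with $L^2$ inner products.
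The ansatz is a windowed version of the delay embedding \cite{Tak81}.

\begin{theorem}[Arbitrary path dynamics]\label{thm:universal}
Let $f$ be a smooth vector field on $\TT^k$ and $\varepsilon>0$.
Then there are a periodic spatial domain and a smooth ansatz $g(\alpha,p)=\alpha\phi(p)$, $p\in\TT^k$, which is regular for $\alpha\ne0$, such that the ROM of $\partial_tx=-\partial_\xi x$ is
\[
\dot\alpha=0,\qquad\dot p=f(p),\qquad\text{and}\qquad\|\res\|_{L^2}\le\varepsilon\|g\|_{L^2}.
\]
For the Fourier truncations of the FOM and of $\phi$, the right-hand side of the path equation converges to $f$ in every $C^\ell$ norm.
\end{theorem}

\begin{proof}
Let $\Theta_t$ be the flow of $f$, and define
\[
\psi(p):=k^{-1/2}(\cos p_1,\sin p_1,\dots,\cos p_k,\sin p_k),\qquad\gamma(p,\xi):=\psi(\Theta_{-\xi}(p)).
\]
Then $\|\gamma\|=1$, the matrix $\partial_p\gamma$ has rank $k$, and $(\partial_p\gamma)f=-\partial_\xi\gamma$.
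For large $L$ there is $\chi\in C_{\mathrm c}^\infty(0,L)$ with $\|\chi\|_{L^2}=1$ and $\|\chi'\|_{L^2}\le\varepsilon$.
Put $\phi(p):=\chi\,\gamma(p,\cdot)$.
Placing its $2k$ components side by side, we regard $\phi(p)$ as a smooth scalar function of period $2kL$.

The functions $\chi\,\partial_{p_i}\gamma$ are linearly independent and orthogonal to the unit vector $\chi\gamma$, which gives regularity.
The choice $\dot\alpha=0$, $\dot p=f(p)$ has the residual
\[
\alpha\big(\chi(\partial_p\gamma)f+\partial_\xi(\chi\gamma)\big)=\alpha\chi'\gamma .
\]
It is orthogonal to $\chi\gamma$ because $\int\chi\chi'=0$, and to $\chi\,\partial_{p_i}\gamma$ because $\gamma^\top\partial_{p_i}\gamma=0$.
So this choice is the ROM, and $\|\res\|_{L^2}\le\varepsilon|\alpha|$.
Finally, the Fourier truncations of $\phi$ converge uniformly together with all derivatives in $p$ and $\xi$.
The coefficients of \eqref{eq:rom} therefore converge in every $C^\ell$ norm, and the limiting mass matrix is invertible.
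\end{proof}

\subsection{Attractor-Free Ansatzes for Transport}\label{sec:cure}

Theorem~\ref{thm:barrier} does not apply to modes which depend on two path variables.
We now extend the circle of translates of a given profile to a minimal two-sphere.
The passage from holomorphic families of isotropic subspaces to minimal spheres is due to Calabi \cite{Cal67}, and rotation-invariant minimal spheres are studied in \cite{Eji86}.
The additional point needed here is that the sphere can be made to pass through a prescribed profile.

\begin{theorem}[Three states for a traveling wave]\label{thm:three}
In the setting of section~\ref{sec:shifts}, let $\|\phi\|=1$ and $\Pi_1\phi\ne0$.
\begin{enumerate}[(i)]
\item There is an analytic immersion $\Psi$ of the sphere $\mathcal P=\CC\cup\{\infty\}$ into the unit sphere of $\RR^n$, with $\Psi(e^{\mathrm ip})=e^{pD}\phi$ for $p\in\RR$, such that $g(\alpha,w)=\alpha\Psi(w)$ is minimal.
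All states with $\alpha\neq0$ are regular, $\Sigma$ is compact, and for $J=D$ the residual of \eqref{eq:FJ} vanishes.
\item If $\phi\ne\Pi_1\phi$, then no attractor-free ansatz with $r=2$ which is regular for all $\alpha\ne0$ contains all translates of $\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.}
The compression of $D$ to the $2N$-dimensional space $\phi^\perp$ is skew-symmetric.
So $\phi^\perp$ has an orthonormal basis $a_1,b_1,\dots,a_N,b_N$ such that each plane $\operatorname{span}\{a_j,b_j\}$ is invariant under this compression.
Let $\mathcal W_0\subset\CC^n$ be the span of the vectors $a_j+\mathrm ib_j$.
Then
\begin{equation}\label{eq:isotropic}
\zeta_1^\top\zeta_2=0\quad\text{and}\quad\zeta_1^\top D\zeta_2=0
\end{equation}
for all $\zeta_1,\zeta_2\in\mathcal W_0$.
For $z\in\CC$, the matrix $e^{zD}$ commutes with $D$, and its transpose is its inverse.
Hence \eqref{eq:isotropic} also holds on $\mathcal W:=e^{zD}\mathcal W_0$.

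The Pl\"ucker coordinates of $\mathcal W$ are Laurent polynomials in $w=e^{\mathrm iz}$.
After multiplication by a suitable power of $w$, they define a holomorphic extension of $\mathcal W$ to $w=0$, and likewise to $w=\infty$.
By continuity, \eqref{eq:isotropic} holds there too.
Its first equation implies $\mathcal W\cap\overline{\mathcal W}=\{0\}$.
Thus the real and imaginary parts of the vectors in $\mathcal W(w)$ span a hyperplane of $\RR^n$, which depends analytically on $w$.
Since $\mathcal P$ is simply connected, this hyperplane has an analytic unit normal $\Psi(w)$ with $\Psi(1)=\phi$.
For real $p$ we have $\mathcal W(e^{\mathrm ip}w)=e^{pD}\mathcal W(w)$, and so by continuity
\begin{equation}\label{eq:equivariant}
\Psi(e^{\mathrm ip}w)=e^{pD}\Psi(w).
\end{equation}

\emph{Conformality and harmonicity.}
By a dimension count, the annihilator of $\mathcal W$ with respect to the bilinear form $\zeta_1^\top\zeta_2$ is $\mathcal W\oplus\CC\Psi$.
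Let $\zeta=e^{zD}\zeta_0$ with $\zeta_0\in\mathcal W_0$.
Applying $\partial_{\bar z}$ to $\Psi^\top\zeta=0$ and to $\Psi^\top\Psi=1$ gives $(\partial_{\bar z}\Psi)^\top\zeta=0$ and $(\partial_{\bar z}\Psi)^\top\Psi=0$.
Hence $\partial_{\bar z}\Psi\in\mathcal W$.
By \eqref{eq:isotropic}, $(\partial_{\bar z}\Psi)^\top\partial_{\bar z}\Psi=0$, i.e., the two real partial derivatives of $\Psi$ are orthogonal and of equal length.
Applying $\partial_z$ to $(\partial_{\bar z}\Psi)^\top\zeta=0$ and using \eqref{eq:isotropic} again, we find
\[
\tfrac14(\Delta\Psi)^\top\zeta=-(\partial_{\bar z}\Psi)^\top D\zeta=0 .
\]
As $\Delta\Psi$ is real, it is a multiple of $\Psi$.
Both properties hold in every holomorphic coordinate and extend to $w=0,\infty$ by continuity.

\emph{Regularity.}
By conformality, it suffices to show that the derivative of $\Psi$ vanishes nowhere.
If it vanishes at $w_0\ne0,\infty$, then $D\Psi(w_0)=0$ by \eqref{eq:equivariant}.
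So $\Psi(w_0)^\top e^{zD}=\Psi(w_0)^\top$ for all $z$, and $\Psi(w_0)$ annihilates $\mathcal W_0$.
This gives $\Psi(w_0)=\pm\phi$, contradicting $D\phi\ne0$.

Near $w=0$, the analytic function $\psi:=\Pi_1\Psi$ is not identically zero, and it solves $\Delta\psi=(\Psi^\top\Delta\Psi)\psi$.
Its lowest-order Taylor term $\psi_m$ is therefore a harmonic homogeneous polynomial, of degree $m$ say.
So $p\mapsto\psi_m(e^{\mathrm ip})$ contains only the frequency $m$.
By \eqref{eq:equivariant}, it contains only the frequency one.
Thus $m=1$, and the derivative does not vanish.
The same argument applies at $w=\infty$ in the coordinate $1/w$.

\emph{Conclusion.}
In a holomorphic coordinate, $\tE=\diag(1,\alpha^2\lambda,\alpha^2\lambda)$ with $\lambda>0$.
Hence $h=(\alpha\lambda)^{-1}(I_n-P)\Delta\Psi=0$ and $\Sigma=\{\pm1\}\times\mathcal P$.
Moreover, $Dg\in\mathcal T$ by \eqref{eq:equivariant}.
This proves (i).

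An ansatz as in (ii) has $r_\alpha=r_p=1$ and is minimal by Theorem~\ref{thm:char}.
Parametrizing its path manifold over $\RR$ and applying Theorem~\ref{thm:barrier}, we see that it lies in a plane.
But the translates of $\phi\neq\Pi_1\phi$ span a space of dimension at least three.
\end{proof}

For several modes and paths, we use the classical fact that complex submanifolds are minimal.
In contrast to \cite{BLKV88,Lub08}, the FOM need not be complex-linear.
The resulting ansatz may have singular states with $\alpha\neq0$, which we treat by the avoidance argument of Aizenman \cite{Aiz78}.

\begin{theorem}[Doubling the number of states]\label{thm:double}
Consider a separable ansatz with $\mathcal P=\TT^{r_p}$ for which the entries of $V_{\mathrm s}$ are trigonometric polynomials.
Let $n$ be even and $n\ge2r$.
Then the range of $g$ is contained in that of a minimal separable ansatz with $2r_\alpha$ amplitudes and $2r_p$ path variables.
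For this ansatz and every skew-symmetric $J$, almost every regular state is recurrent under \eqref{eq:FJ}.
\end{theorem}

\begin{proof}
Identify $\RR^n$ isometrically with $\CC^{n/2}$ such that $\mathcal T\subseteq\RR^{n/2}$ at one regular state.
The entries of $V_{\mathrm s}$ are Laurent polynomials in $w_j=e^{\mathrm ip_j}$.
So $g$ extends to a holomorphic map $g_\CC$ on $\CC^{r_\alpha}\times(\CC\setminus\{0\})^{r_p}$, whose complex Jacobian has rank $r$ at the chosen state.
In real variables, $g_\CC$ is a separable ansatz of the stated size.
At any regular state, a complex-linear change of coordinates makes $\tE$ the identity.
The sum in \eqref{eq:h} is then $\Delta g_\CC=0$, so $g_\CC$ is minimal.

Let $M$ be the Zariski closure of the range of $g_\CC$; it has real dimension $2r$.
We use two standard facts.
First, there is a subvariety $Y\subset M$ of real dimension at most $2r-2$ such that $M\setminus Y$ is smooth and $g_\CC$ is a finite unramified covering over $M\setminus Y$ \cite[ch.~3]{Mum76}.
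Second, a real algebraic set of dimension $d$ has $d$-volume $O(\delta^d)$ in every ball of radius $\delta$, and any bounded part of it is covered by $O(\delta^{-d})$ such balls as $\delta\to0$ \cite[ch.~5]{YC04}.
Hence $M_1:=\{x\in M\setminus Y:\|x\|<1\}$ has finite volume, and the set $Y_\delta$ of its points within distance $\delta$ of $Y$ has volume $O(\delta^2)$.

Let $J\neq0$.
On $M_1$, the ROM reads $\dot x=PJx$.
It preserves the norm and, by Theorem~\ref{thm:char}, the volume, and its speed is at most $\|J\|$.
A solution with finite lifetime therefore converges to a point of $Y$.
For $\tau>1$, let $A_\tau\subset M_1$ be the set of initial values with lifetime in $[1/\tau,\tau]$.
For small $\delta$, each of these solutions spends at least the time $\delta/\|J\|$ in $Y_\delta$.
Fubini's theorem gives
\[
\operatorname{vol}(A_\tau)\,\delta/\|J\|\le\tau\operatorname{vol}(Y_\delta)=O(\delta^2),
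\]
so $A_\tau$ is a null set.
The same holds in backward time.
Lifting to the finite covering, we obtain an almost everywhere defined flow on $g_\CC^{-1}(M_1)$ which preserves the finite measure $\mu$.
Since $g_\CC^{-1}(Y)$ is a null set, Poincar\'e's theorem and scaling complete the proof.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples use the notation of section~\ref{sec:shifts}.
They are solved by hand, so no effect is due to time discretization.

\subsection{Advection Equation Coupled to a Capacitor}\label{sec:capacitor}

Let $\phi$ be a unit vector containing at least two frequencies.
Then $\phi,D\phi,D^2\phi$ are linearly independent, so we may choose $b$ such that $\beta(p):=b^\top e^{pD}\phi$ satisfies $\beta(0)=0$ and $\beta'(0)=\beta''(0)=1$.
For the FOM $\dot x=Dx+bu$, $y=b^\top x$ and the ansatz $\alpha e^{pD}\phi$, the ROM is
\[
\dot\alpha=\beta(p)u,\qquad\dot p=1+\frac{\beta'(p)u}{\kappa\alpha},\qquad\tilde y=\alpha\beta(p),\qquad\kappa:=\|D\phi\|^2 .
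\]
It is exact for $u=0$.
Now connect the port to a unit capacitor, i.e., impose $\dot u=-\tilde y$.
The total energy $\frac12(\alpha^2+u^2)$ is conserved, and on an energy level the coordinates $p$ and $q:=u/\alpha$ satisfy
\[
\dot p=1+\beta'(p)q/\kappa,\qquad\dot q=-\beta(p)(1+q^2).
\]
The Jacobian at the equilibrium $(0,-\kappa)$ has trace $-1$ and determinant $(1+\kappa^2)/\kappa>0$.
Thus, for an open set of initial values, the reduced wave comes to rest exponentially fast, although neither subsystem dissipates energy.

\subsection{Linear Dispersive Equation}

Let $J\in\mathcal J$ with $Jc_k=\omega_ks_k$, and suppose that $\delta:=\omega_2-2\omega_1\ne0$.
This holds for $\partial_tx=-\partial_\xi x-\varepsilon\partial_\xi^3x$ with $\varepsilon\neq0$, where $\delta=-6\varepsilon$.
It also holds for the central difference approximation of the advection equation with mesh size $\Delta\xi\in(0,\pi)$, where $\omega_k=\sin(k\Delta\xi)/\Delta\xi$.
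We use \eqref{eq:shifted} with
\[
\Phi=\tfrac1{\sqrt5}\begin{bmatrix}c_1+2c_2&\ 2s_1+s_2\end{bmatrix}.
\]
On the first two frequencies, $J=\omega_1D+\delta J_1$ with $J_1=\frac12D\Pi_2$.
The equation for $\alpha$ in \eqref{eq:frozen} holds with $\delta$ in place of $\varepsilon$ and
\[
G=\tfrac1{25}\diag(49,4),\qquad C=\tfrac1{25}\diag(28,-2),\qquad D_{\mathrm r}=3K=\tfrac65\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
For $\alpha=(\cos\vartheta,\sin\vartheta)$, it becomes
\[
\dot\vartheta=\delta\,\frac{4\sin^2\vartheta-14\cos^2\vartheta}{4\sin^2\vartheta+49\cos^2\vartheta}.
\]
Every solution converges to one of the four simple zeros given by $\tan^2\vartheta=7/2$, two of which attract.
In the FOM, the share of the energy carried by the first frequency is constant in time.
In the ROM, this share equals $(\cos^2\vartheta+4\sin^2\vartheta)/5$, and it tends to $2/3$ from every initial value in $[1/5,4/5]$.

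\section{Conclusion}\label{sec:conclusion}

The residual-minimizing pH reduction based on a separable ansatz is free of attractors for all lossless linear FOMs exactly when the ansatz is a minimal cone.
This condition can be checked from the first two derivatives of the ansatz.
Under the assumptions of Theorem~\ref{thm:barrier}, it limits modes with scalar paths to the accuracy of a linear space with twice as many basis vectors.
A second path variable removes this limit for a single traveling wave.

Our necessity results allow the FOM or its interconnection to vary, and they do not say that a non-minimal ansatz produces an attractor for a given FOM.
They also do not cover test spaces which depend on $J$, such as those in \cite{BGH23,GM26}.
It remains open whether fewer than $2r$ states always suffice in Theorem~\ref{thm:double}, and how minimal ansatzes are best fitted to snapshot data.

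\end{document}
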